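# On Directional Convergence under General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a classifier fits separable data, its parameters diverge, and its implicit bias is described by their limiting direction. We ask which losses make this limit exist. For linear predictors and convex losses, gradient descent converges in direction on every separable dataset if and only if the derivative of the loss is regularly or rapidly varying. Two datasets of two points decide the matter. The limit maximizes a power mean of the margins, and the sufficient condition of Rosset, Zhu and Hastie for margin maximization is also necessary.

For nonlinear predictors, regular variation is no longer sufficient, but definability in an o-minimal structure is. We prove that every diverging gradient flow trajectory of a locally Lipschitz definable objective converges in direction. This covers the usual losses and architectures, with no homogeneity assumption. For homogeneous networks we also identify the limit, for every definable loss.

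## 1. Introduction

In binary classification with a parametric model, the margin $q_i(w)$ of the $i$-th training example is its label times the output of the model with parameter $w\in\mathbb R^p$. Given a decreasing loss $\ell$, one applies a gradient method to the empirical risk
$$\mathcal L(w)=\sum_{i=1}^n\ell(q_i(w)).$$
If $\ell$ is positive and the risk tends to zero, then $\|w\|\to\infty$. The natural object of study is therefore the direction $\theta=w/\|w\|$. For linear predictors and exponentially tailed losses, it converges to the maximum-margin direction (Soudry et al., 2018).

We study a question that comes before any description of the limit: for which losses, and which models, does the direction converge at all?

**Linear predictors vs. networks.** For linear predictors and convex losses, Ji, Dudík, Schapire and Telgarsky (2020) proved that gradient descent converges in direction exactly when the regularization path does. They verified convergence for exponential and polynomial tails, and built a loss for which it fails. This leaves open which losses give convergence.

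For networks, Ji and Telgarsky (2020) proved directional convergence of gradient flow for homogeneous definable models with the exponential or logistic loss, once the data are fitted. They listed the removal of homogeneity as an open problem. Cai et al. (2025) treated nearly homogeneous networks with the exponential loss, under a strong separability condition.

**Regularity at infinity.** Two kinds of regularity appear in our answers. Regular variation of the loss says that, at large radius, the relative weights of the examples in the gradient depend only on the direction. Definability excludes infinite oscillation in the formula for the objective. It does not obviously exclude oscillation of trajectories, which need not be definable.

**Related works.** Rosset, Zhu and Hastie (2003) showed that the regularization path maximizes the margin if $\ell(cz)/\ell(z)\to0$ for every $c>1$. Nacson et al. (2019) gave sufficient tail conditions for gradient methods. Lyu and Li (2020) showed that limit directions of homogeneous networks are stationary for the margin problem, for a class of losses that decay faster than any power.

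In geometry, the corresponding question at a finite limit point is Thom's gradient conjecture. It was proved for analytic functions by Kurdyka, Mostowski and Parusiński (2000). Kurdyka and Parusiński (2006) extended it to polynomially bounded o-minimal structures, and to all structures in dimension two. Grandjean (2007) proved the version at infinity for semialgebraic functions. Polynomially bounded structures do not contain the exponential function, so these results do not cover logistic losses or softmax layers. We are not aware of a proof for general o-minimal structures.

**Contributions and paper organization.** Section 2 sets out the framework. Section 3 contains three main results.

- Theorem 3.1 characterizes the convex losses for which linear gradient descent always converges in direction.
- Theorem 3.4 bounds the angular length of gradient trajectories at infinity for every locally Lipschitz definable objective. For gradient flow, it removes the assumptions of homogeneity, exponential tails and separability from the directional convergence results above.
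- Theorem 3.5 identifies the limit for homogeneous networks under any definable loss, convex or not.

Section 4 concludes. The longer proofs are in the Appendix.

## 2. A Framework for Diverging Trajectories

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb S$ is the unit sphere of $\mathbb R^p$. We write $w=r\theta$ with $r=\|w\|$.

### 2.1. Gradient Descent and Gradient Flow

For linear predictors, $q_i(w)=\langle w,z_i\rangle$, where $z_i$ is the input multiplied by its label. The dataset is *separable* if some $w$ makes all margins positive. Gradient descent is the iteration $w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)$. We call it *stable* if
$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\tfrac\eta2\|\nabla\mathcal L(w_t)\|^2\quad\text{for all }t.\tag{2.1}$$

For a locally Lipschitz objective $F$, let $\partial F$ be the Clarke subdifferential. Its values are nonempty and locally bounded, and its graph is closed (Clarke, 1983). A *gradient flow trajectory* is a locally absolutely continuous curve with $\dot w(t)\in-\partial F(w(t))$ for almost every $t$.

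### 2.2. Background on Regular Variation

**Assumption 1.** The loss $\ell:\mathbb R\to(0,\infty)$ is $C^1$, the function $g=-\ell'$ is positive, and $\ell(z)\to0$ as $z\to\infty$.

We say that $\ell$ *has index* $\alpha\in[0,\infty]$ if
$$\lim_{z\to\infty}g(cz)/g(z)=c^{-1-\alpha}\quad\text{for every }c>1,\tag{2.2}$$
where $c^{-\infty}=0$. For finite $\alpha$ this is regular variation of $g$. The convergence is then locally uniform in $c\in(0,\infty)$ (Bingham, Goldie and Teugels, 1987, Theorem 1.5.2). The case $\alpha=\infty$ is rapid variation. Since $\ell(cz)=c\int_z^\infty g(cy)\,dy$, it implies
$$\lim_{z\to\infty}\ell(cz)/\ell(z)=0\quad\text{for every }c>1.\tag{2.3}$$

**Example 2.1.** The logistic, exponential and sigmoid losses have index $\infty$. Losses equal to $z^{-\alpha}(\log z)^\beta$ for large $z$, with $\alpha>0$, have index $\alpha$. The tail $1/\log z$ has index $0$. A convex loss with $g(z)=z^{-2}(2+\sin\log z)$ for $z\ge1$ has no index.

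For $m\in(0,\infty)^n$, define the power means
$$M_0(m)=\Big(\prod_im_i\Big)^{1/n},\qquad M_\alpha(m)=\Big(\frac1n\sum_im_i^{-\alpha}\Big)^{-1/\alpha},\qquad M_\infty(m)=\min_im_i.$$
They are concave and homogeneous of degree one, and they extend continuously by zero to the boundary of the orthant. Hence, on a separable dataset, there is a unique unit vector $u_\alpha$ with positive margins that maximizes $M_\alpha$ of its margins.

The next lemma says that at large radius the risk ranks directions according to $M_\alpha$. It is proved in Appendix A.

**Lemma 2.1.** *Let $\ell$ satisfy Assumption 1 and have index $\alpha$. Let $B_k\to\infty$, $m^k\to m\in\mathbb R^n$ and $m'\in(0,\infty)^n$. Suppose that*
$$\sum_i\ell(B_km_i^k)\le\sum_i\ell(B_km_i')\quad\text{for all }k.$$
*Then $m\in(0,\infty)^n$ and $M_\alpha(m)\ge M_\alpha(m')$. For $\alpha=\infty$, condition (2.3) suffices in place of (2.2).*

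### 2.3. Definable Objectives

Fix an o-minimal structure on the real field. This is a collection of subsets of the spaces $\mathbb R^k$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A function is definable if its graph is. Compositions, derivatives and suprema of definable functions are definable.

**Assumption 2.** The objective $F:\mathbb R^p\to\mathbb R$ is locally Lipschitz and definable.

**Example 2.2.** A single o-minimal structure contains $\exp$, $\log$ and the Gaussian distribution function (Speissegger, 1999). Assumption 2 therefore holds for the empirical risk of any finite network built from affine layers, ReLU, GELU, sigmoid, pooling, skip connections, softmax attention and normalization with a positive stabilizer. The loss may be any locally Lipschitz definable one, including multiclass cross-entropy.

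We use four standard facts. For the first three see van den Dries (1998, Chapters 3, 6 and 7). For the chain rule in the last see Davis et al. (2020, Theorem 5.8).

- **(T1) Monotonicity.** The domain of a definable function of one variable splits into finitely many points and open intervals, such that the function is $C^1$ and monotone on each interval. In a definable family, the number of pieces is bounded. In particular, a definable function on a half-line has a limit in $[-\infty,\infty]$.
- **(T2) Choice.** A definable family of nonempty sets has a definable selection.
- **(T3) Cells.** Given finitely many definable sets and functions in the plane, there is a finite partition into cells such that each set is a union of cells and each function is $C^1$ on each cell in its domain. The cells lie over a finite partition of the first axis into points and open intervals. Over a point, they are points or open segments. Over an interval, they are $C^1$ graphs or the open bands delimited by those graphs. In a definable family, the number of cells is bounded.
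- **(T4) Chain rule.** If $f$ is locally Lipschitz and definable, then $\partial f$ has a definable graph. For every absolutely continuous curve $w$ and almost every $t$, one has $(f\circ w)'(t)=\langle\xi,\dot w(t)\rangle$ for all $\xi\in\partial f(w(t))$.

**Lemma 2.2.** *A definable loss satisfying Assumption 1 has an index, and $g$ is eventually decreasing.*

*Proof.* By (T1), $zg'(z)/g(z)$ has a limit in $[-\infty,\infty]$. Since $g$ is integrable at infinity, this limit is $-1-\alpha$ for some $\alpha\in[0,\infty]$. Integrating $g'/g$ over $[z,cz]$ gives (2.2). ∎

## 3. Directional Convergence - Main Results

### 3.1. Linear Predictors: a Necessary and Sufficient Condition

In this subsection $\ell$ is convex, and $\ell'$ is Lipschitz on every half-line $[z,\infty)$. Margins are then bounded below on sublevel sets of $\mathcal L$. By the usual descent lemma, (2.1) holds for all sufficiently small $\eta$, given the data and $w_0$.

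For $j\in\{2,3\}$, let $\mathcal D_j$ be the planar dataset $z_1=(1,0)$, $z_2=(0,\sqrt j)$.

**Theorem 3.1.** *For such a loss satisfying Assumption 1, the following are equivalent.*

1. *On every separable dataset, every stable gradient descent sequence converges in direction.*
2. *On each of $\mathcal D_2$ and $\mathcal D_3$, gradient descent from $0$ converges in direction for some step size.*
3. *The loss has an index $\alpha\in[0,\infty]$.*

*In that case the limit in assertion 1 is $u_\alpha$. Moreover, stable gradient descent converges to the maximum-margin direction on every separable dataset if and only if (2.3) holds.*

The proof is in Appendix B.1. The theorem shows that the convex losses with a limit on all datasets produce only a one-parameter family of classifiers. It also shows that two-sided power bounds on $g$ do not ensure convergence: the last loss of Example 2.1 fails on $\mathcal D_2$ or $\mathcal D_3$.

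### 3.2. Definable Objectives: Finite Angular Length

Let Assumption 2 hold and set $f=-F$, so that trajectories satisfy $\dot w\in\partial f(w)$. We follow a trajectory through two numbers, its radius $r$ and its value $v=f(w)$. Define
$$\mathcal P(r,v)=\{(\theta,\xi):\ \theta\in\mathbb S,\ f(r\theta)=v,\ \xi\in\partial f(r\theta)\},$$
and let $E=\{(r,v):r>0,\ \mathcal P(r,v)\neq\emptyset\}$. For an element of $\mathcal P(r,v)$, write
$$\xi_r=\langle\xi,\theta\rangle,\qquad\xi_\perp=\xi-\xi_r\theta,\qquad X=r\|\xi_\perp\|.$$
Thus $\xi_r$ is the radial slope and $X$ is the angular slope.

The first proposition says that the radial slope is a function of $(r,v)$, up to an integrable multiple of the angular slope.

**Proposition 3.2.** *There is $r_0>0$ such that $E\cap\{r>r_0\}$ is the disjoint union of an open definable set $O$ and finitely many graphs of definable $C^1$ functions $v_j:(r_0,\infty)\to\mathbb R$. There are also bounded definable $C^1$ functions $A:O\to\mathbb R$ and $\Omega:(r_0,\infty)\to\mathbb R$ with the following properties. Put $a=\partial_vA$ and $\omega=\Omega'$, and let*
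$$b=-\partial_rA/a\ \text{ on }O,\qquad b=v_j'(r)\ \text{ on the graph of }v_j.$$
*Then, for $r>r_0$ and every element of $\mathcal P(r,v)$:*

- *(a) $aX\ge1$ if $(r,v)\in O$;*
- *(b) $|\xi_r-b(r,v)|\le\omega(r)X$;*
- *(c) $0\le r\omega(r)\le1/3$.*

The second proposition concerns line integrals in the $(r,v)$ plane. Call an absolutely continuous path $P=(r,v)$ on a compact interval *admissible* if $v$ is nondecreasing and $\dot r=0$ at almost every time where $\dot v=0$. The radius may oscillate arbitrarily along such a path.

**Proposition 3.3.** *Let $O\subset\mathbb R^2$ be open and definable. Let $\rho,U:O\to\mathbb R$ be bounded and definable, with $U$ of class $C^1$. There is $C<\infty$ with the following property. For an admissible path $P$, let*
$$h(t)=\rho(P(t))\,\langle\nabla U(P(t)),\dot P(t)\rangle\ \text{ if }P(t)\in O,\qquad h(t)=0\ \text{ otherwise.}$$
*If the negative part of $h$ is integrable, then $\int h\,dt\le C$.*

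The two propositions are proved in Appendices B.2 and B.3. Our main theorem follows by bounding the angular speed by two integrands of this form.

**Theorem 3.4.** *Under Assumption 2, there are $r_0,C<\infty$, depending only on $F$, such that every gradient flow trajectory contained in $\{\|w\|>r_0\}$ satisfies*
$$\int\|\dot\theta(t)\|\,dt\le C.$$
*In particular, if $\|w(t)\|\to\infty$, then $w(t)/\|w(t)\|$ converges.*

*Proof.* Take the objects of Proposition 3.2. It suffices to consider a compact time interval. Let $P=(r,v)$ be the image of the trajectory, and let $s=\|\dot\theta\|$. At almost every time, $(\theta,\xi)\in\mathcal P(r,v)$ with $\xi=\dot w$. Using (T4),
$$\dot r=\xi_r,\qquad s=X/r^2,\qquad\dot v=\|\xi\|^2=\dot r^2+Xs.$$
In particular $P$ is admissible. By (b) and (c),
$$\omega|\dot r-b|\le\omega^2X=(r\omega)^2s\le s/9.\tag{3.1}$$
Set $\lambda=2\omega|b|$, a definable function of $(r,v)$. By (b) and (3.1),
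$$\dot v-b\dot r=Xs+(\xi_r-b)\dot r\ \ge\ X(s-\omega|\dot r|)\ \ge\ \tfrac12X(s-\lambda).\tag{3.2}$$

On $O$, define $\rho=1/\max(1,ar^2\lambda)\in(0,1]$. Let
$$h_1=\mathbf 1\{P\in O\}\,\rho(P)\,\frac{d}{dt}A(P),\qquad h_2=\operatorname{sign}(b(P))\,\frac{d}{dt}\Omega(r).$$
We claim that, almost everywhere,
$$s-\lambda\le2h_1.\tag{3.3}$$

Suppose first that $P(t)\in O$. Then $\frac d{dt}A(P)=a(\dot v-b\dot r)$, so (3.2) gives $2h_1\ge\rho aX(s-\lambda)$. Moreover,
$$\rho aX=\min(aX,\ s/\lambda),$$
with $s/0=\infty$. If $s\ge\lambda$, this factor is at least $1$ by (a). If $s<\lambda$, it is at most $1$. In both cases $\rho aX(s-\lambda)\ge s-\lambda$.

Next consider the times at which $P(t)$ lies on the graph of $v_j$. The absolutely continuous function $v-v_j(r)$ vanishes at these times, so its derivative $\dot v-b\dot r$ vanishes at almost all of them. By (3.2) and $X=r^2s$, we get $s\le\lambda$. This proves (3.3).

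Since $|b|\le\operatorname{sign}(b)\dot r+|\dot r-b|$, inequality (3.1) gives $\lambda\le2h_2+2s/9$. Together with (3.3),
$$\tfrac79\,s\le2(h_1+h_2).$$
The function $h_2$ is integrable, and $h_1\ge-h_2$. Apply Proposition 3.3 to $h_1$, with $U=A$. Apply it also to $h_2$, with $U=\Omega(r)$ on $(r_0,\infty)\times\mathbb R$ and the weight $\operatorname{sign}b$ extended by zero outside $E$. Both integrals are bounded above by constants that do not depend on the trajectory. ∎

**Remark 3.1 (Training to zero loss).** If $F>0$ and $F(w(t))\to0$, then $\|w(t)\|\to\infty$ by continuity. So for every network of Example 2.2, the direction converges whenever gradient flow drives the cross-entropy to zero. A trajectory that does not tend to infinity has a cluster point, and it converges to that point by the nonsmooth Kurdyka–Łojasiewicz inequality (Bolte et al., 2007).

**Remark 3.2 (Variants).** The proof uses only that $\partial f$ has a closed definable graph, has nonempty locally bounded values, and obeys the chain rule. It therefore applies to the locally bounded definable conservative fields that model backpropagation (Bolte and Pauwels, 2021). It also works with $r\to0$ in place of $r\to\infty$, which gives the limit of secants at a finite limit point.

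### 3.3. Homogeneous Networks: Identification of the Limit

When the margins are homogeneous, the index of the loss determines the optimality condition satisfied by the limit.

**Theorem 3.5.** *Let $q_1,\dots,q_n$ be locally Lipschitz, definable and positively homogeneous of degree $d>0$. Let $\ell$ be definable and satisfy Assumption 1, and let $\alpha$ be its index. Let $(w(t))_{t\ge0}$ be a gradient flow trajectory of $\mathcal L$ with $\mathcal L(w(0))<\ell(0)$.*

*Then $\mathcal L(w(t))\to0$, the direction converges to some $\theta^*$, and all the margins $m_i=q_i(\theta^*)$ are positive. Moreover,*
$$d\cdot\theta^*\in\sum_i\frac{\pi_i}{m_i}\,\partial q_i(\theta^*).\tag{3.4}$$
*Here $\pi_i=m_i^{-\alpha}/\sum_jm_j^{-\alpha}$ if $\alpha<\infty$. If $\alpha=\infty$, then $\pi$ is a probability vector supported on the smallest margins.*

Condition (3.4) is the first-order condition for maximizing $\log M_\alpha(q(\theta))$ over $\mathbb S$. The proof is in Appendix B.4.

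Unlike in the linear case, having an index is not enough for convergence. The following example is constructed in Appendix B.5.

**Proposition 3.6.** *There are two Lipschitz semialgebraic functions on $\mathbb R^2$, positively homogeneous of degree one, and a smooth convex loss of index $1$, such that a diverging gradient flow trajectory of the risk has no limiting direction.*

## 4. Conclusion

For linear predictors and convex losses, directional convergence on all datasets is equivalent to regular or rapid variation of the loss derivative. For general models, definability of the objective is sufficient.

Our results on networks concern gradient flow and give no rate. Extending them to discrete time is open. For non-homogeneous networks, the limiting direction need not determine the limiting classifier, and we have not characterized either.

## Appendix A. Proof of Lemma 2.1

Let $\alpha<\infty$. For real $\mu$, set
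$$\Phi_B(\mu)=\frac{\ell(B\mu)-\ell(B)}{Bg(B)},$$
which decreases in $\mu$. For $\mu>0$, local uniform convergence in (2.2) gives
$$\Phi_B(\mu)=\int_\mu^1\frac{g(Bz)}{g(B)}\,dz\ \longrightarrow\ \Phi(\mu):=\int_\mu^1z^{-1-\alpha}\,dz.$$
We have $\Phi(0+)=\infty$, and we set $\Phi=\infty$ on $(-\infty,0]$.

By monotonicity, $\liminf_k\Phi_{B_k}(m_i^k)\ge\Phi(\mu)$ for every $\mu>\max(m_i,0)$. So this lower limit is at least $\Phi(m_i)$. The hypothesis now yields
$$\sum_i\Phi(m_i)\le\sum_i\Phi(m_i')<\infty.$$
Hence all $m_i$ are positive. Since $\sum_i\Phi(m_i)=n\Phi(M_\alpha(m))$ and $\Phi$ is strictly decreasing on $(0,\infty)$, the claim follows.

Now assume (2.3). If $\min_im_i<\mu':=\min_im_i'$, choose $\mu>0$ strictly between these two numbers. For large $k$ the hypothesis gives $\ell(B_k\mu)\le n\ell(B_k\mu')$, which contradicts (2.3). ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

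Assertion 1 implies assertion 2, by taking a small step size.

**Assertion 3 implies assertion 1.** Let $\Delta_t=w_{t+1}-w_t$. By (2.1), $\sum_t\|\Delta_t\|^2<\infty$. If $\gamma>0$ is the maximum margin, then $\|\nabla\mathcal L(w)\|\ge\gamma\sum_ig(q_i(w))$. Since $g$ is positive and nonincreasing, all margins tend to infinity. Hence $\|w_t\|\to\infty$.

Write $u=u_\alpha$ and fix $\varepsilon>0$. For all $w$ of sufficiently large norm,
$$\mathcal L\big((1+\varepsilon)\|w\|u\big)\le\mathcal L(w).\tag{B.1}$$
Otherwise we could take violating points with norms tending to infinity and convergent directions. By Lemma 2.1, the power mean of the limit direction would be at least $1+\varepsilon$ times that of $u$, which is impossible.

We pass from (B.1) to convergence by the argument of Ji et al. (2020). For large $t$, convexity and (B.1) give
$$(1+\varepsilon)\langle\Delta_t,u\rangle\ \ge\ \frac{\langle\Delta_t,w_t\rangle}{\|w_t\|}\ \ge\ \|w_{t+1}\|-\|w_t\|-\frac{\|\Delta_t\|^2}{2\|w_t\|}.$$
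Summing, $(1+\varepsilon)\langle w_t,u\rangle\ge\|w_t\|-O(1)$. Since $\varepsilon$ is arbitrary, $w_t/\|w_t\|\to u$.

**Assertion 2 implies assertion 3.** Let $G(z)=\int_0^zdy/g(y)$ for $z\ge0$, and let $H=G^{-1}$. Then $G$ is convex. The function $H$ is increasing, concave and unbounded, with $H(0)=0$ and $H'=g\circ H\le g(0)$.

Consider the recursion $x_{t+1}=x_t+\eta g(x_t)$ with $x_0=0$. Convexity gives $G(x_{t+1})\ge G(x_t)+\eta$, so $x_t\ge H(\eta t)$. For $t\ge1$ it follows that
$$x_{t+1}-x_t\le\eta H'(\eta t)\le H(\eta t)-H(\eta(t-1)).$$
Therefore $H(\eta t)\le x_t\le H(\eta t)+\eta g(0)$.

On $\mathcal D_j$, the two margins follow this recursion with steps $\eta$ and $j\eta$. Their ratio is $H(j\eta t)/H(\eta t)+o(1)$, and the leading term lies in $[1,j]$. Since $H$ is Lipschitz and unbounded, directional convergence implies that
$$\kappa(c)=\lim_{\tau\to\infty}H(c\tau)/H(\tau)$$
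exists for $c=j$.

Thus $\kappa$ exists on the multiplicative group generated by $2$ and $3$, which is dense in $(0,\infty)$. It is multiplicative and nondecreasing there, so $\kappa(c)=c^\nu$ for some $\nu\in[0,1]$. By monotonicity of $H$, the same limit holds for all $c>0$. Inverting gives
$$G(cz)/G(z)\to c^{1/\nu}\quad\text{for }c>1,\tag{B.2}$$
where the limit is infinite if $\nu=0$.

Suppose that $\nu>0$. By convexity,
$$\frac{G(z)-G(z/c)}{1-1/c}\le zG'(z)\le\frac{G(cz)-G(z)}{c-1}.$$
Dividing by $G(z)$, letting $z\to\infty$ and then $c\downarrow1$ shows that $zG'(z)/G(z)\to1/\nu$. Since $g=1/G'$, relation (2.2) holds with $\alpha=1/\nu-2$. Integrability of $g$ forces $\alpha\ge0$.

Suppose that $\nu=0$. Convexity gives $G'(c^2z)\ge G(c^2z)/(c^2z)$ and $G'(z)\le G(cz)/((c-1)z)$. By (B.2), $G'(c^2z)/G'(z)\to\infty$ for every $c>1$. So the loss has index $\infty$.

**Margin maximization.** Under (2.3), Lemma 2.1 gives (B.1) with $u=u_\infty$, and convergence to $u_\infty$ follows as above. Conversely, the maximum-margin direction on $\mathcal D_2$ has two equal margins. Convergence to it gives $\kappa(2)=1$, and then $\kappa\equiv1$ by monotonicity. This is the case $\nu=0$, so $\alpha=\infty$ and (2.3) holds. ∎

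### B.2. Proof of Proposition 3.2

The first step follows the points of least slope across level sets, as in Kurdyka (1998) and D'Acunto and Kurdyka (2021). The second is close to the bound of Daniilidis and Drusvyatskiy (2017) on the speed of a moving definable set.

**Step 1: construction of $A$.** Each set $\mathcal P(r,v)$ is compact. By (T2), there is a definable selection $(\gamma,\zeta)(r,v)\in\mathcal P(r,v)$ on $E$ that minimizes $X$.

Apply (T3), with $r$ as the first coordinate, so that $\gamma$ and $\zeta$ are $C^1$ on the cells of $E$. Refine the partition so that each coordinate of $\partial_v\gamma$ has constant sign on each open cell. For $r$ beyond some $r_0$, the cells are graphs or bands over $(r_0,\infty)$. Let the $v_j$ be the graphs contained in $E$, and let $O$ be the union of the bands contained in $E$. On $O$, define
$$A=\sum_{k=1}^p\operatorname{sign}(\partial_v\gamma_k)\,\gamma_k.$$
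This function is definable, $C^1$ and bounded by $\sqrt p$. Also $a=\|\partial_v\gamma\|_1$.

Differentiate $f(r\gamma(r,v))=v$ in $v$. Since $\partial_v\gamma\perp\gamma$, (T4) gives
$$1=r\langle\zeta_\perp,\partial_v\gamma\rangle.$$
For fixed $r$ this holds for almost every $v$ with $(r,v)\in O$, and hence everywhere on $O$ by continuity. So $1\le a\,r\|\zeta_\perp\|$. Since the selection minimizes $X$, this proves (a). In particular $a>0$, so $b$ is well defined.

**Step 2: construction of $\Omega$.** Let $\omega_0(r)\in[0,\infty]$ be the supremum of $|\xi_r-b(r,v)|/X$ over all $v$ and all elements of $\mathcal P(r,v)$. Here $0/0=0$, and a positive number divided by zero is infinite.

By (T2), select definably $v(r)$ and $(\theta(r),\xi(r))\in\mathcal P(r,v(r))$ whose ratio is at least $\min(1/r,\ \omega_0(r)/2)$. For large $r$, these functions are $C^1$, and $(r,v(r))$ stays in a single cell. By (T4) and continuity,
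$$v'=\xi_r+r\langle\xi_\perp,\theta'\rangle,\qquad\text{so}\qquad|\xi_r-v'|\le X\|\theta'\|_1.$$

If the cell is a graph, then $v'=b$, and we set $u(r)=0$. If it is a band, we set $u(r)=A(r,v(r))$. Then $u'=a(v'-b)$, so (a) gives $|v'-b|\le X|u'|$. In both cases $|\xi_r-b|\le X(\|\theta'\|_1+|u'|)$, and therefore
$$\min(1/r,\ \omega_0/2)\le\|\theta'\|_1+|u'|.\tag{B.3}$$

The functions $\theta_1,\dots,\theta_p,u$ are bounded and definable, hence eventually monotone. So twice the right side of (B.3) is eventually the derivative $\omega$ of a linear combination $\Omega$ of these functions. This $\Omega$ is bounded, definable and $C^1$.

By (T1), $r\omega(r)$ has a limit, which must be zero because $\Omega$ is bounded. After increasing $r_0$, we have (c). The right side of (B.3) is then smaller than $1/r$, so $\omega_0\le\omega$. This is (b). ∎

### B.3. Proof of Proposition 3.3

Let $M=\sup|\rho|$. For $\delta>0$, let $K_\delta$ be the set of points of norm at most $1/\delta$ and at distance at least $\delta$ from the complement of $O$. These compact sets form a definable family and increase to $O$ as $\delta\downarrow0$. It suffices to bound the integral of $h$ over $T_\delta=P^{-1}(K_\delta)$, uniformly in $\delta$ and $P$. Monotone convergence for the positive and negative parts of $h$ then gives the result.

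**Step 1: reduction to level crossings.** The compact set $T_\delta$ is covered by finitely many intervals on which $U\circ P$ is absolutely continuous. The one-dimensional area formula gives
$$\int_{T_\delta}h\,dt=\int_{\mathbb R}S(u)\,du,\qquad S(u)=\sum_{t\in T_\delta:\,U(P(t))=u}\rho(P(t))\,\operatorname{sign}(U\circ P)'(t).$$

An absolutely continuous function maps null sets, and the set where its derivative vanishes, to null sets. It also takes almost every value finitely often. So for almost every $u$, the sum is finite, and at each of its times $P$ is differentiable, $(U\circ P)'\ne0$ and $\dot v>0$. The last property uses admissibility. Fix such a $u$, and call these times *crossings*.

**Step 2: decomposition of the level set.** All crossings take place in
$$Z=\{y\in K_\delta:\ U(y)=u,\ \nabla U(y)\ne0\},$$
which has empty interior. Apply (T3) with $v$ as the first coordinate, and then (T1). This splits $Z$ into at most $N$ pieces, with $N$ independent of $u$ and $\delta$. Each piece has one of two forms:

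- a point or segment on which $v$ is constant;
- a $C^1$ graph $\{(\varphi(v),v):v\in I\}$ over an open interval, along which $\rho$ is monotone and $\partial_rU$ has constant sign.

**Step 3: cancellation on each piece.** At a crossing, $\dot v>0$, so the nondecreasing function $v$ takes that value at no other time. A piece of the first form therefore has at most one crossing. It contributes at most $M$ to $|S(u)|$.

Along a graph, $\partial_vU=-\varphi'\,\partial_rU$. Since $\nabla U\neq0$, it follows that $\partial_rU\ne0$. The times with $v(t)\in I$ form an interval. On this interval, the crossings of the graph are exactly the zeros of the continuous function $D(t)=r(t)-\varphi(v(t))$. At each zero,
$$(U\circ P)'=\partial_rU\cdot\dot D\ne0.$$
There are finitely many zeros, so the signs of $\dot D$ at consecutive zeros alternate. The values of $\rho$ at these zeros form a monotone sequence, because $v$ is nondecreasing. By Abel summation, their alternating sum is at most $3M$ in absolute value.

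Thus $|S(u)|\le3MN$ for almost every $u$, and $S(u)=0$ for $|u|>\sup|U|$. The proposition holds with $C=6MN\sup|U|$. ∎

### B.4. Proof of Theorem 3.5

By the Clarke sum and chain rules, $\dot w\in\sum_ig(q_i)\,\partial q_i(w)$ almost everywhere. Homogeneity gives $\partial q_i(r\theta)=r^{d-1}\partial q_i(\theta)$. It also gives Euler's identity $\langle\xi,w\rangle=d\cdot q_i(w)$ for $\xi\in\partial q_i(w)$: this holds at points of differentiability, and passes to limits and convex hulls. Hence
$$r\dot r=d\sum_iq_i\,g(q_i),\qquad-\dot{\mathcal L}=\|\dot w\|^2\ge\dot r^2.\tag{B.4}$$

**Step 1: divergence.** Since $\mathcal L(w(t))\le\mathcal L(w(0))<\ell(0)$, all margins stay above some $z_0>0$. So $r$ increases. If $r$ were bounded, the margins would stay in a compact subset of $(0,\infty)$. Then $r\dot r$ would be bounded below by a positive constant, a contradiction. So $r\to\infty$.

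If $\mathcal L$ did not tend to zero, the smallest margin would stay in a compact subset of $(0,\infty)$. Again $r\dot r\ge c>0$, so $-\dot{\mathcal L}\ge c\,\dot r/r$. The right side has infinite integral, which is impossible. So $\mathcal L\to0$.

Theorem 3.4 now gives $\int\|\dot\theta\|\,dt<\infty$ and $\theta\to\theta^*$.

**Step 2: positive margins.** Define $\psi$ by $\psi(\ell(z))=zg(z)$ for $z>0$. It is definable, and $\psi(0+)=0$ by (T1) and integrability of $g$. By (T1) applied to $\psi$ and $\psi'$, it is concave or convex near zero.

Set $k=1$ in the concave case and $k=n$ in the convex case. Subadditivity in the first case, and Jensen's inequality in the second, give for large $t$
$$\sum_i\psi(\ell(q_i))\ge k\,\psi(\mathcal L/k).$$
Let $z(t)=\ell^{-1}(\mathcal L/k)$. For $k=1$, the ratio $z/r^d$ is the smoothed margin of Lyu and Li (2020). By (B.4),
$$k\,g(z)\dot z=-\dot{\mathcal L}\ \ge\ d\cdot\frac{\dot r}r\sum_i\psi(\ell(q_i))\ \ge\ d\cdot\frac{\dot r}r\,k\,z\,g(z).$$
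So $z/r^d$ is eventually nondecreasing. For some $c>0$ and all large $t$,
$$\sum_i\ell\big(r^dq_i(\theta)\big)=k\,\ell(z)\le n\,\ell(cr^d).$$
Lemma 2.1 shows that every $m_i$ is positive.

**Step 3: stationarity.** Let $\pi_i(t)=q_ig(q_i)/\sum_jq_jg(q_j)$. Dividing the inclusion for $\dot w$ by $\dot r$ gives
$$\theta+\frac{r\dot\theta}{\dot r}\ \in\ \frac1d\sum_i\frac{\pi_i(t)}{q_i(\theta)}\,\partial q_i(\theta).$$
We have $\int\|\dot\theta\|\,dt<\infty$ and $\int\dot r/r\,dt=\infty$. So there is a sequence of times tending to infinity at which this inclusion holds and $r\dot\theta/\dot r\to0$.

If $\alpha<\infty$, local uniform convergence in (2.2) gives $\pi_i(t)\to m_i^{-\alpha}/\sum_jm_j^{-\alpha}$. If $\alpha=\infty$, then (2.2) and eventual monotonicity of $g$ give $\pi_i(t)\to0$ whenever $m_i>\min_jm_j$. The subdifferentials are locally bounded and have closed graphs, so passing to a subsequence proves (3.4). ∎

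### B.5. Proof of Proposition 3.6

Use polar coordinates $(r,\phi)$. Put $\tau=\frac12\cos\phi$ and $q_\pm=r/(1\pm\tau)$. These functions have the required properties, and $q_\pm\in[2r/3,2r]$.

For a smooth function $e:[1,\infty)\to[-\frac12,\frac12]$ tending to zero, let
$$g(z)=z^{-2}\exp\Big(-\int_1^ze(y)\,\frac{dy}y\Big),\qquad z\ge1.$$
Extend $g$ to a smooth positive nonincreasing function on $\mathbb R$. Then $\ell(z)=\int_z^\infty g$ is convex and has index $1$.

Start the flow at $r=2$, $\phi=\pi/4$. As in Step 1 of B.4, $r$ increases to infinity. With $N_\pm=q_\pm^2g(q_\pm)$, direct differentiation gives
$$\frac{d\phi}{d\log r}=\frac{\sin\phi}2\cdot\frac{N_+-N_-}{(1+\tau)N_++(1-\tau)N_-}.$$
The angles $0$ and $\pi/2$ are equilibria, so $\phi$ stays strictly between them.

If $e$ equals a constant $e_0$ from some point on, then eventually $N_+/N_-=\big((1+\tau)/(1-\tau)\big)^{e_0}$. The equation becomes autonomous. Its solution tends to $\pi/2$ if $e_0>0$, and to $0$ if $e_0<0$.

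The trajectory up to radius $r$ depends only on $e$ restricted to $[1,2r]$, so we can build $e$ in stages. At stage $k\ge1$, continue $e$ smoothly and monotonically to the constant $(-1)^k/(k+1)$. If this constant were kept forever, there would be arbitrarily large radii $r_k$ at which $\phi>\pi/3$ for even $k$, or $\phi<\pi/6$ for odd $k$. Choose such an $r_k\ge k$ beyond the transition, keep the constant up to $2r_k$, and begin the next stage.

The resulting $e$ tends to zero, and $\phi$ has no limit. ∎

## References

- Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.
- Bolte, J., Daniilidis, A., Lewis, A. and Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.*
- Bolte, J. and Pauwels, E. (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*
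- Cai, Y., Zhou, K., Wu, J., Mei, S., Lindsey, M. and Bartlett, P. L. (2025). Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*.
- Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- D'Acunto, D. and Kurdyka, K. (2021). Bounding the length of gradient trajectories. *Ann. Polon. Math.*
- Daniilidis, A. and Drusvyatskiy, D. (2017). Sweeping by a tame process. *Ann. Inst. Fourier*.
- Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Grandjean, V. (2007). On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations*.
- Ji, Z., Dudík, M., Schapire, R. E. and Telgarsky, M. (2020). Gradient descent follows the regularization path for general losses. *COLT*. arXiv:2006.11226.
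- Ji, Z. and Telgarsky, M. (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*.
- Kurdyka, K., Mostowski, T. and Parusiński, A. (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.*
- Kurdyka, K. and Parusiński, A. (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.*
- Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Nacson, M. S., Lee, J. D., Gunasekar, S., Savarese, P. H. P., Srebro, N. and Soudry, D. (2019). Convergence of gradient descent on separable data. *AISTATS*. arXiv:1803.01905.
- Rosset, S., Zhu, J. and Hastie, T. (2003). Margin maximizing loss functions. *NeurIPS*.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR*. arXiv:1710.10345.
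- Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*
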